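\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[1]{\langle #1\rangle}

\title{Rotations, Resonance, and Sharp Nonlinear von Neumann\\ Inequalities for Anchored Fixed-Point Iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

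\begin{abstract}
\noindent
We ask how much the behavior of an anchored iteration $x_{n+1}=\theta_nx_0+(1-\theta_n)Tx_n$ on planar rotations says about its rate on general nonexpansive maps of a Hilbert space. Let $\rho_n$ and $R_n$ be the worst-case residuals on these two classes. By von Neumann's inequality, $\rho_n$ is also the worst case over all linear nonexpansive maps. We prove $R_n\le4\sqrt{n+2}\,\rho_n$ for every schedule, and $R_n=O(\rho_n^{1/3}\ln n)$ for every schedule $\theta_n=c_n/(n+2)$ with $0\le c_n\le3/2$. Both inequalities are sharp up to logarithms. The first is attained by one explicit schedule, a small perturbation of Halpern's by a Weierstrass function of $\ln n$. At every step it is within a factor arbitrarily close to $1$ of the optimal bound $2/(n+1)$ on linear maps, yet $R_n=n^{-1/2+o(1)}$, the rate of the unaccelerated Krasnoselskii--Mann iteration. The second is attained by schedules with $\rho_N=O(N^{-1/4})$ and $R_N=N^{-1/12+o(1)}$. A polynomial gap occurs already in $\R^3$. When the anchor weights are monotone or have bounded variation, rotations do give the correct order.
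\end{abstract}

\section{Introduction}\label{sec:intro}

Let $T$ be a nonexpansive self-map of a real Hilbert space $\cH$, with a fixed point $x^*$. An \emph{anchor schedule} $\theta_n\in[0,1)$, fixed in advance, defines the iteration
\begin{equation}\label{eq:anchored}
x_{n+1}=\theta_nx_0+(1-\theta_n)Tx_n
\end{equation}
of Halpern \cite{Halpern}. Its \emph{density} is $c_n=(n+2)\theta_n$, and the classical schedule has $c_n\equiv1$. We attach two sequences to a schedule, both under the normalization $\norm{x_0-x^*}\le1$:
\[
\rho_n=\sup_{T\text{ a rotation of }\R^2}\norm{x_n-Tx_n},
\qquad
R_n=\sup_{\cH,\ T\text{ nonexpansive}}\norm{x_n-Tx_n}.
\]
Clearly $\rho_n\le R_n$. For the classical schedule both equal $2/(n+1)$ \cite{Lieder}.

Shehu \cite{Shehu} recently showed that oscillating densities can achieve tradeoffs that constant densities cannot. He measures a schedule by its Fourier spectrum, that is, by its behavior on rotations, and leaves open the residual of his lacunary schedule on general nonexpansive maps. This raises a question about the measurement itself. \emph{Once the density may oscillate, are rotations still the worst case, and if not, by how much can they mislead?}

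\begin{remark}[Rotations represent all linear maps]\label{rem:vN}
For linear $T$ and $x^*=0$, the residual is $(I-T)p_n(T)x_0$, where $p_n$ is a polynomial of degree $n$ with $p_n(1)=1$. Hence $\rho_n=\max_{|\zeta|=1}|(1-\zeta)p_n(\zeta)|$. By von Neumann's inequality \cite{vN}, this number bounds the residual of every linear or affine nonexpansive map. A bound for $R_n$ in terms of $\rho_n$ is therefore a nonlinear von Neumann inequality. Bernstein's inequality, applied to $e^{-\ii(n+1)\varphi/2}(1-e^{\ii\varphi})p_n(e^{\ii\varphi})$ at $\varphi=0$, gives $\rho_n\ge2/(n+1)$ for every schedule.
\end{remark}

\subsection{Three questions and their answers}

\paragraph{Q1. When do rotations give the correct rate?}
They do when the anchor weights, defined in \eqref{eq:weights}, are monotone or have bounded variation (Corollary~\ref{cor:BV}). The lacunary schedule of \cite{Shehu} is of the second kind, and we obtain its exact order on the nonexpansive class.

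\paragraph{Q2. If a schedule is optimal on rotations, how slow can it be on nonexpansive maps?}
It can lose the whole acceleration that anchoring provides, and no more.
\begin{itemize}[leftmargin=1.5em]
\item (Upper bound, Theorem~\ref{thm:sqrt}) Every schedule satisfies $R_n\le4\sqrt{n+2}\,\rho_n$. Thus $\rho_n=O(1/n)$ implies $R_n=O(n^{-1/2})$.
\item (Sharpness, Theorem~\ref{thm:weier}) For each small $\eta>0$, one explicit schedule has $\rho_n\le(2+O(\eta))/(n+1)$ for all $n$, and $R_n\ge c\eta\,n^{-1/2}(\ln n)^{-4}$ for all large $n$. The hard maps act in dimension $O(\ln n)$.
\item (Dimension three, Proposition~\ref{prop:three}) A schedule with the same rotation bound can have residual of order $N^{-2/3}$ at a prescribed step $N$ on a nonexpansive map of $\R^3$.
\end{itemize}

\paragraph{Q3. What does a slower rate on rotations guarantee?}
The bound in Q2 says nothing once $\rho_n\ge n^{-1/2}$. For bounded densities a cube root of the rotation rate always survives.
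\begin{itemize}[leftmargin=1.5em]
\item (Upper bound, Theorem~\ref{thm:cube}) If all densities lie in $[0,3/2]$, then $R_n\le C\rho_n^{1/3}\ln n$. This covers the whole class $c_n\in(0,1]$ of \cite{Shehu}.
\item (Sharpness, Theorem~\ref{thm:tape}) The exponent $1/3$ cannot be increased, even for $c_n\in(0,1]$.
\end{itemize}

\subsection{Techniques}

Along an orbit of \eqref{eq:anchored}, the distance $\norm{x_{k+p}-x_k}$ can grow with $k$ only through the anchor terms. The Gram matrix of the residuals therefore has bounded variation along each diagonal, on each dyadic range of times. We average it along the diagonals and apply Plancherel's theorem. Balancing the resulting bound against the averaging error gives the cube root.

For the lower bounds we prescribe an orbit and extend it to a map by Kirszbraun's theorem. The orbit stays in resonance with a modulation of the schedule that no fixed rotation can follow. This violates some of the pairwise nonexpansiveness inequalities, and the work is to add coordinates that compensate. In Section~\ref{sec:weier} we use a cascade of rotations with drifting angles, in which slower rotations pay for the drift of faster ones. In Section~\ref{sec:tape} we use a coordinate that records the recent past of the orbit.

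\subsection{Related work}

\textbf{Rates for anchored iterations.} The $O(1/n)$ residual is due to Sabach and Shtern \cite{SS}. Lieder \cite{Lieder} found the sharp Hilbert-space constant, and Park and Ryu \cite{ParkRyu} proved it optimal among deterministic methods. Tight recursive bounds for general coefficients in normed spaces are developed in \cite{CC,BCL}. Lemma~\ref{lem:energy} is the argument of \cite{Lieder,Diak} written for arbitrary weights, and Theorem~\ref{thm:sqrt} follows from it quickly. The main contributions are Theorems~\ref{thm:cube}, \ref{thm:weier} and~\ref{thm:tape}.

\textbf{Linear versus nonlinear worst cases.} Planar rotations are extremal for the classical Halpern schedule and for the proximal point method \cite{GuYang}. They also attain the worst-case order of the Krasnoselskii--Mann iteration for general relaxation sequences \cite{SA}. In smooth convex minimization, by contrast, momentum methods tuned on quadratics can fail on other functions \cite{LRP,GTD}. Those methods extrapolate, whereas \eqref{eq:anchored} takes only convex combinations. We know of no earlier polynomial separation between $\rho_n$ and $R_n$, and of no earlier bound of the type in Q3.

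\textbf{Borrowed ideas.} Near-stationarity of Gram matrices is the basis of nonlinear ergodic theory \cite{Baillon,Wittmann}. Interpolation by Kirszbraun's theorem is standard in performance estimation \cite{RTBG}. Sequences with drifting frequency and flat spectrum go back to Hardy and Littlewood (see \cite[Ch.~V]{Zygmund}), and following such a drive resembles autoresonance in physics. Our cascade traces a curve of the kind used in snowflake embeddings \cite{Assouad}. The coded pulses with irregular launch times in Section~\ref{sec:tape} are familiar from radar waveform design.

\paragraph{Notation.} The letters $c,C$ denote positive absolute constants that may change between occurrences; numbered constants are fixed. Implied constants are absolute except in Corollary~\ref{cor:BV}. The imaginary unit is $\ii$, and $\C$ is identified with $\R^2$.

\paragraph{Outline.} Section~\ref{sec:setting}: tools. Section~\ref{sec:upper}: the two inequalities, and Q1. Section~\ref{sec:weier}: sharpness for Q2. Section~\ref{sec:tape}: sharpness for Q3. Section~\ref{sec:open}: discussion.

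\section{Setting, trial orbits, and exponential sums}\label{sec:setting}

\subsection{Anchor weights}

Define
\begin{equation}\label{eq:weights}
A_0=w_0=1,\qquad A_{n+1}=\frac{A_n}{1-\theta_n},\qquad w_{n+1}=\theta_nA_{n+1}.
\end{equation}
Then $A_n=w_0+\dots+w_n$, and \eqref{eq:anchored} reads $A_{n+1}x_{n+1}=w_{n+1}x_0+A_nTx_n$. Conversely, nonnegative weights with $w_0=1$ define the schedule $\theta_n=w_{n+1}/A_{n+1}$. If $T$ is multiplication by $\zeta\in\C$ and $x_0=1$, then $x_n=p_n(\zeta)=A_n^{-1}\sum_{k\le n}w_k\zeta^{n-k}$, and
\begin{equation}\label{eq:poly}
A_n(1-\zeta)p_n(\zeta)=w_n+\sum_{k<n}(w_k-w_{k+1})\zeta^{n-k}-w_0\zeta^{n+1}.
\end{equation}
We often use the following two facts, of which the first is the maximum principle:
\begin{equation}\label{eq:max}
|1-\zeta|\,|p_n(\zeta)|\le\rho_n\quad(|\zeta|\le1),\qquad |1-te^{\ii\varphi}|\ge|\sin\varphi|\quad(t\in\R).
\end{equation}

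\subsection{Trial orbits and their slack}

\begin{definition}[Trial orbit]
Fix a schedule and a horizon $N$. A \emph{trial orbit} is a family $(x_n,y_n)_{0\le n\le N}$ in a Hilbert space such that $x_{n+1}=\theta_nx_0+(1-\theta_n)y_n$ for $n<N$. Its \emph{slack} at a pair $m<n$ is $\norm{x_n-x_m}^2-\norm{y_n-y_m}^2$.
\end{definition}

Orthogonal sums and scalar multiples of trial orbits are trial orbits. Slacks add under sums and scale quadratically. For $|\zeta|\le1$, the \emph{orbit with multiplier $\zeta$} is $(p_n(\zeta),\zeta p_n(\zeta))$. It lies in the unit disc, and its slack is
\begin{equation}\label{eq:linslack}
(1-|\zeta|^2)\,|p_n(\zeta)-p_m(\zeta)|^2\ge0 .
\end{equation}

\begin{lemma}[Realization]\label{lem:real}
Suppose a trial orbit has nonnegative slack at every pair, and all its vectors have norm at most $D$. Then there is a nonexpansive map $T$ of their linear span with $Tx_n=y_n$ for $n\le N$ and with a fixed point within $2D$ of $x_0$. In particular $R_N\ge\norm{x_N-y_N}/(2D)$.
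\end{lemma}

\begin{proof}
The assignment $x_n\mapsto y_n$ is well defined and $1$-Lipschitz. Extend it to the span by Kirszbraun's theorem, and compose with the projection onto the ball of radius $D$. Brouwer's theorem gives a fixed point in that ball. Rescaling gives the last claim.
\end{proof}

\subsection{Classical estimates}

\begin{lemma}[Exponential sums]\label{lem:classical}
Let $I$ be an interval and $\Phi$ a real $C^2$ function on $I$. Sums run over integers.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item {\rm(Kusmin--Landau \cite[Thm.~2.1]{GK})} If $\Phi'$ is monotone and $0<\delta\le|\Phi'|\le2\pi-\delta$, then $|\sum_{k\in I}e^{\ii\Phi(k)}|\le C/\delta$.
\item {\rm(van der Corput \cite[Thm.~2.2]{GK})} If $I$ has length at most $M$, $M\ge1$, and $0<\lambda\le|\Phi''|\le4\lambda$, then $|\sum_{k\in I}e^{\ii\Phi(k)}|\le C(M\lambda^{1/2}+\lambda^{-1/2})$.
\item {\rm(Lebesgue constants \cite[Ch.~II]{Zygmund})} On the unit circle, any block of consecutive terms of a polynomial $P$ of degree at most $n$ has modulus at most $C\ln(n+2)\max_{|\zeta|=1}|P(\zeta)|$.
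\item {\rm(Rudin--Shapiro \cite{Rudin})} For every $n$ there are signs $\chi_1,\dots,\chi_n$ such that $|\sum_{j\in I}\chi_j\zeta^j|\le C\sqrt n$ for all intervals $I\subset[1,n]$ and all $|\zeta|=1$.
\end{enumerate}
\end{lemma}

Part (b) with $\lambda=\tau/(4M^2)$ gives
\begin{equation}\label{eq:chirp}
\Bigl|\sum_{k\in I}k^{\pm\ii\tau}e^{\ii k\varphi}\Bigr|\le\frac{CM}{\sqrt\tau}\qquad(1\le\tau\le M,\ \ I\subset[M,2M],\ \ \varphi\in\R).
\end{equation}

\section{Upper bounds: two nonlinear von Neumann inequalities}\label{sec:upper}

In this section $x^*=0$ and $\norm{x_0}\le1$, so all $x_n$ and $Tx_n$ lie in the unit ball. Put $g_n=x_n-Tx_n$ and $\ell_n=\norm{x_n}^2-\norm{Tx_n}^2$. Then $0\le\ell_n\le2\norm{g_n}$.

\begin{lemma}[Energy inequality]\label{lem:energy}
Let $P_k=A_k(2\inner{g_k,x_0}-\ell_k)$. Then $|P_k|\le4A_k\norm{g_k}$, and
\begin{equation}\label{eq:energy}
A_n^2\norm{g_n}^2\le w_nP_n+\sum_{k<n}(w_k-w_{k+1})P_k,\qquad \sum_{k<n}A_k\ell_k\le A_n .
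\end{equation}
\end{lemma}

\begin{proof}
The bound on $P_k$ is immediate. With $v_k=x_0-x_k$ we have $P_k=A_k(\norm{g_k}^2+2\inner{g_k,v_k})$ and
\[
x_{k+1}-x_k=\tfrac{\theta_k}{1-\theta_k}v_{k+1}-g_k=\theta_kv_k-(1-\theta_k)g_k .
\]
Nonexpansiveness says $\norm{g_{k+1}-g_k}^2\le2\inner{g_{k+1}-g_k,x_{k+1}-x_k}$. Pair $g_{k+1}$ with the first expression above and $g_k$ with the second. This gives
\[
\norm{g_{k+1}}^2-\tfrac{2\theta_k}{1-\theta_k}\inner{g_{k+1},v_{k+1}}\le(1-2\theta_k)\norm{g_k}^2-2\theta_k\inner{g_k,v_k}.
\]
After multiplication by $A_kA_{k+1}$ it becomes
\[
A_{k+1}^2\norm{g_{k+1}}^2-A_k^2\norm{g_k}^2\le w_{k+1}(P_{k+1}-P_k).
\]
Summing, with $A_0^2\norm{g_0}^2=w_0P_0$, proves the first inequality. For the second, sum the convexity bound $A_{k+1}\norm{x_{k+1}}^2\le w_{k+1}+A_k\norm{x_k}^2-A_k\ell_k$.
\end{proof}

\subsection{Arbitrary schedules}

\begin{theorem}[Square-root loss]\label{thm:sqrt}
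Let $\Delta_n=w_0+\sum_{k<n}|w_k-w_{k+1}|+w_n$. Every schedule satisfies
\[
\frac{\max\{w_0,w_n\}}{A_n}\le\rho_n\le R_n\le\frac{4\Delta_n}{A_n}\le4\sqrt{n+2}\,\rho_n .
\]
\end{theorem}

\begin{proof}
By Parseval, the $n+2$ coefficients in \eqref{eq:poly} have $\ell_2$ norm at most $A_n\rho_n$. Their $\ell_1$ norm is $\Delta_n$. This gives the first and last inequalities. Let $E=\max_{m\le n}A_m\norm{g_m}$. For $m\le n$ we have $w_m+\sum_{k<m}|w_k-w_{k+1}|\le\Delta_n$, so \eqref{eq:energy} gives $E^2\le4E\Delta_n$.
\end{proof}

\begin{corollary}[When rotations are reliable]\label{cor:BV}
If $(w_k)$ is monotone, then $R_n\le8\rho_n$. If $(w_k)$ has bounded variation, then $R_n\asymp\rho_n\asymp1/A_n$. In particular, let $c_n=1$ on the blocks $2^j\le n<3\cdot2^{j-1}$ and for $n\le1$, and let $c_n=c'\in(0,1)$ elsewhere. Then
\[
R_n\asymp n^{-\alpha},\qquad\alpha=\log_2\tfrac32+c'\log_2\tfrac43 .
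\]
\end{corollary}

\begin{proof}
In the first case $\Delta_n=2\max\{w_0,w_n\}$, and in the second $\Delta_n=O(1)$. For the block schedule, $\sum_{k<n}\theta_k=\alpha\ln n+O(1)$, so $A_n\asymp n^\alpha$. Where the density has a constant value $c''\le1$, we have $w_{k+1}/w_k=(k+1)/(k+2-c'')\le1$. Each dyadic range thus splits into boundedly many pieces on which $w$ is monotone and $O(2^{j(\alpha-1)})$. Since $\alpha<1$, the total variation is finite.
\end{proof}

This is the schedule of \cite[Theorem~3.15]{Shehu}, where the bounded variation of its weights is also observed. The corollary supplies the rate left open in \cite[Remark~3.16(c)]{Shehu}.

\subsection{Bounded densities}

\begin{theorem}[Cube-root law]\label{thm:cube}
If $N\ge2$ and $0\le c_n\le3/2$ for all $n<N$, then
\[
R_N\le C\rho_N^{1/3}\ln N .
\]
\end{theorem}

\begin{proof}
Continue the iteration with $\theta_k=0$ for $k\ge N$, and set
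\[
\rho=\rho_N,\qquad a_k=\frac{w_k-w_{k+1}}{A_N},\qquad \tilde g_k=\frac{A_k}{A_N}g_k,\qquad E=\sup_k\norm{\tilde g_k}\le2 .
\]
Residuals do not increase after step $N$, so the supremum is attained at some $n\le N$. It suffices to bound $E$. By \eqref{eq:poly}, $|a_k|\le\rho$. By Lemma~\ref{lem:classical}(c), with $\bar\rho=C\rho\ln N$,
\begin{equation}\label{eq:blocks}
\Bigl|\sum_{k\in I}a_k\zeta^k\Bigr|\le\bar\rho\qquad(I\subset[0,N]\text{ an interval},\ |\zeta|=1).
\end{equation}
Taking $I=[n,N]$ and $\zeta=1$ shows $w_n/A_N\le\bar\rho$. Lemma~\ref{lem:energy} now gives
\begin{equation}\label{eq:E}
E^2\le4\bar\rho E+\rho+2\Bigl\|\sum_{k<n}a_k\tilde g_k\Bigr\| .
\end{equation}
We may assume $0<\bar\rho E\le1$, since the theorem is trivial if $E=0$ or $\bar\rho>1/2$.

\emph{Step 1: variation along diagonals.} Fix $M\ge1$ and $p\ge0$. We claim that $\Gamma_p(k)=\inner{\tilde g_k,\tilde g_{k+p}}$ has total variation at most $C$ on $M\le k\le3M$. Since $\norm{x_{k+1}-Tx_k}\le2\theta_k$,
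\[
\norm{x_{k+1}-x_{l+1}}\le\norm{x_k-x_l}+6/M\qquad(k,l\ge M).
\]
A bounded sequence of length $O(M)$ whose upward steps are $O(1/M)$ has variation $O(1)$. This applies to the distances along any diagonal, and hence to their squares. By polarization it applies to $\inner{x_k-x_{k+1},x_{k+p}-x_{k+p+1}}$. That quantity differs from $\inner{g_k,g_{k+p}}$ by $O(1/M)$ at each $k$, which changes the variation by $O(1)$. Finally, the factor $A_kA_{k+p}/A_N^2$ is monotone and at most $1$. The claim follows.

\emph{Step 2: one dyadic block.} Let $I=[M,2M)\cap[0,n)$, and put $\Sigma_j=\sum_{k\in I}a_k\tilde g_{k+j}$ for $0\le j<M$. On $I$ we have $|a_k|\le\max\{\theta_{k-1},\theta_k\}\le3/(2M)$. Step 1 therefore gives
\[
\bigl|\norm{\Sigma_j}^2-\norm{\Sigma_0}^2\bigr|\le\frac{C}{M^2}\sum_{0\le p<M}\ \sum_{M\le k<2M}|\Gamma_p(k+j)-\Gamma_p(k)|\le\frac{Cj}{M}.
\]
On the other hand, $(\Sigma_j)$ is part of a convolution, so Plancherel's theorem and \eqref{eq:blocks} give
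\[
\sum_{0\le j<M}\norm{\Sigma_j}^2\le\bar\rho^{\,2}\sum_{M\le k<3M}\norm{\tilde g_k}^2\le2M\bar\rho^{\,2}E^2 .
\]
Average over $0\le j<K$, where $K=\lceil M\bar\rho E\rceil\le M$:
\[
\norm{\Sigma_0}^2\le\frac{2M\bar\rho^{\,2}E^2}{K}+\frac{C(K-1)}{M}\le C\bar\rho E .
\]

\emph{Step 3: summation.} There are $O(\ln N)$ dyadic blocks, and the term $k=0$ has norm at most $\rho E$. Thus \eqref{eq:E} yields $E^2\le C\bar\rho E+\rho+C\sqrt{\bar\rho E}\,\ln N$. Hence
\[
E\le C\bigl(\bar\rho+\rho^{1/2}+(\bar\rho\ln^2N)^{1/3}\bigr)\le C\rho^{1/3}\ln N,
\]
where the last step uses $\rho\le2$.
\end{proof}

\section{The Weierstrass schedule: optimal on rotations, unaccelerated in general}\label{sec:weier}

\begin{theorem}[The square-root loss is attained]\label{thm:weier}
Let $0<\eta\le1/10$, $\tau_j=2^j$ and $\beta_j=\eta\,j^{-2}2^{-j/2}$. Consider the schedule with weights
\[
w_n=1+\sum_{j\ge1:\ \tau_j\le n}\beta_j\cos(\tau_j\ln n).
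\]
Its densities lie between $\frac{1-\eta}{1+\eta}$ and $\frac{1+\eta}{1-\eta}$, and:
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item \emph{Rotations.} $\rho_n\le(2+C\eta)/(n+1)$ for every $n$.
\item \emph{Nonexpansive maps.} $R_N\ge c\,\eta\,N^{-1/2}(\ln N)^{-4}$ for every $N\ge N_0(\eta)$. The bound is attained in dimension $O(\ln N)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\sum_j\beta_j\le\eta$, we have $|w_n-1|\le\eta$, which gives the bounds on the densities.

\emph{Proof of {\rm(i)}.} Let $0<|\varphi|\le\pi$ and $\tau\ge2$. Split the sum $\sum_{\tau\le k\le n}k^{\pm\ii\tau}e^{\ii k\varphi}$ at $k_0=2\tau/|\varphi|$. By \eqref{eq:chirp} on dyadic blocks, the terms $k\le k_0$ contribute $O(k_0/\sqrt\tau)$. Beyond $k_0$, the derivative of the phase is monotone and has modulus between $|\varphi|/2$ and $3|\varphi|/2$. Those terms contribute $O(1/|\varphi|)$ by Lemma~\ref{lem:classical}(a). The whole sum is thus $O(\sqrt\tau/|\varphi|)$.

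Level $j$ of the weights therefore contributes $O(\beta_j\sqrt{\tau_j})=O(\eta j^{-2})$ to $A_n(1-\zeta)p_n(\zeta)$ on the unit circle. The constant part contributes $1-\zeta^{n+1}$. So $A_n\rho_n\le2+C\eta$, and $A_n\ge(1-\eta)(n+1)$.

\emph{Proof of {\rm(ii)}.} For a pair $0\le m<n\le N$ write $r=(n-m)/N$.

\emph{Step 1: slack from real multipliers.} Let $k_1=\lceil\log_2(8N)\rceil$ and $\zeta=1-2^{-k_1}$. For $l\le N$ we have
\[
p_l(\zeta)\ge\zeta^l\ge\tfrac78,\qquad 1-\zeta p_l(\zeta)\le\tfrac{11}9\cdot\tfrac{l+2}2(1-\zeta),\qquad\theta_l\le\tfrac{11}{9(l+2)} .
\]
The middle bound uses $1-\zeta^k\le k(1-\zeta)$. It follows that
\[
p_l-p_{l+1}=(1-\zeta)p_l-\theta_l(1-\zeta p_l)\ge(1-\zeta)/8 .
\]
By \eqref{eq:linslack},
\begin{equation}\label{eq:slow}
\text{the orbit with multiplier $1-2^{-k_1}$ has slack at least } cr^2/N .
\end{equation}
This used only $|w_k-1|\le1/10$.

Let the \emph{base} be the orthogonal sum of the orbits with multipliers $1-2^{-k}$, $1\le k\le k_1$. We claim that
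\begin{equation}\label{eq:base}
\text{the base has slack at least } cr^2/(m+1)\text{ whenever } n\ge N/2 .
\end{equation}
Fix a small absolute constant $c_1$. If $m+1\ge c_1N$, use \eqref{eq:slow}. Otherwise choose $k$ with $2(m+1)\le2^k<4(m+1)$. At the multiplier $1-2^{-k}$ we have $p_m\ge1/2$, while $p_n\le2^k\rho_n\le Cc_1\le1/4$ by \eqref{eq:max} and (i). This coordinate has slack at least $2^{-k}/16$, proving \eqref{eq:base}.

\emph{Step 2: rotations with drifting angles.} Put
\[
n_0=\lceil N/2\rceil,\qquad J=\lfloor\log_2(N/8)\rfloor,\qquad\gamma=1-K/N,
\]
where $1\le K\le N/2$ is chosen in Step 3. Until then, no constant depends on $K$. For $1\le j\le J$ define a trial orbit $(z_{j,n},\gamma e^{\ii\omega_{j,n}}z_{j,n})$ in the unit disc by
\[
z_{j,0}=1,\qquad z_{j,n+1}=\theta_n+(1-\theta_n)\gamma e^{\ii\omega_{j,n}}z_{j,n},\qquad
\omega_{j,n}=\tau_j\ln\Bigl(1+\frac1{\max\{n,n_0\}}\Bigr).
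\]
Note that $\tau_j/(2N)\le\omega_{j,n}\le1/4$. We claim that, for $0\le n\le N$,
\begin{equation}\label{eq:z}
z_{j,n}=b_n\beta_jn^{\ii\tau_j}+O\Bigl(\frac{N}{(n+1)\tau_j}\Bigr),\qquad b_n=\frac1{2A_n}\sum_{n_0<k\le n}\gamma^{n-k},
\end{equation}
where the main term is zero for $n\le n_0$.

For $n\le n_0$ the multiplier is constant, and the claim follows from \eqref{eq:max} and (i). For $n>n_0$,
\[
A_nz_{j,n}=\gamma^{n-n_0}(n/n_0)^{\ii\tau_j}A_{n_0}z_{j,n_0}+n^{\ii\tau_j}\sum_{n_0<k\le n}\gamma^{n-k}w_kk^{-\ii\tau_j}.
\]
The first term is $O(N/\tau_j)$. Expand the cosines in $w_kk^{-\ii\tau_j}$. One term is the constant $\beta_j/2$, and it gives the main term of \eqref{eq:z}. Every other term is a multiple of some $k^{\ii\sigma}$, restricted to an interval on which $\tau_j/(2N)\le|\sigma|/k\le5/4$. The coefficients of these terms sum to at most $2$. By Lemma~\ref{lem:classical}(a) and Abel summation they contribute $O(N/\tau_j)$. This proves \eqref{eq:z}. We also have $b_n\le1$, $b_m\le Cb_n$ for $m\le n$, and $b_N\ge c/K$.

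\emph{Step 3: the cost of the drift.} Let $S_j$ be the slack of the $j$th orbit at $m<n$. If $n\le n_0$, then $S_j\ge0$. Suppose $n>n_0$, and let $\alpha_j=|\omega_{j,n}-\omega_{j,m}|\le4\tau_jr/N$. For $z,z'\in\C$ and $\alpha\in\R$,
\[
|e^{\ii\alpha}z-z'|^2\le|z-z'|^2+2|\alpha||z||z'|,\qquad
|e^{\ii\alpha}z-z'|^2\le\frac{|z-z'|^2}{\gamma}+\frac{\alpha^2|z|^2}{1-\gamma}.
\]
Therefore
\begin{equation}\label{eq:drift}
S_j\ge\frac KN|z_{j,n}-z_{j,m}|^2-\min\bigl\{2\alpha_j|z_{j,n}||z_{j,m}|,\ N\alpha_j^2|z_{j,n}|^2\bigr\}.
\end{equation}

If $r\ge1/16$, then \eqref{eq:z} and $\beta_j^2\le1/\tau_j$ give $|z_{j,n}||z_{j,m}|\le CN/((m+1)\tau_j)$. Hence $S_j\ge-Cr^2/(m+1)$.

If $r<1/16$, then $m>N/3$. Choose $j_*$ with $1/16<\tau_{j_*}r\le1/8$. Since $1/N\le r<1/16$, we have $1\le j_*\le J$. The angle $\tau_{j_*}\ln(n/m)$ lies in $[1/16,3/8]$. So \eqref{eq:z} and \eqref{eq:max} give
\[
|z_{j_*,n}-z_{j_*,m}|^2\ge c\,b_n^2\beta_{j_*}^2-Cr^2 .
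\]
For every $j$, the minimum in \eqref{eq:drift} is at most
\[
\frac CN\min\{\tau_jr,\tau_j^2r^2\}\,(b_n^2\beta_j^2+\tau_j^{-2})\le\frac CN(b_n^2\beta_{j_*}^2+r^2).
\]
Here we used $2^{j-j_*}\beta_j^2\le\beta_{j_*}^2$ for $j\ge j_*$, and $4^{j-j_*}\beta_j^2\le C\beta_{j_*}^2$ for $j<j_*$. Summing over $j$,
\[
N\sum_jS_j\ge(cK-CJ)\,b_n^2\beta_{j_*}^2-C(K+J)r^2 .
\]
Take $K$ to be a large absolute multiple of $J$, so that the first term is nonnegative. In both ranges of $r$ we obtain $\sum_jS_j\ge-CJr^2/(m+1)$.

\emph{Step 4: assembly.} Multiply each of the $J$ drifting orbits by $c_2J^{-1/2}$ and add the base. For a small absolute $c_2$, \eqref{eq:base} shows that the total slack is nonnegative. The dimension is $k_1+2J$, and all vectors have norm $O(\sqrt J)$. Since $1/32\le\omega_{J,N}\le1/4$, the coordinate $j=J$ contributes at least $cJ^{-1/2}(b_N\beta_J-C/N)$ to the final residual. As $b_N\beta_J\ge c\eta J^{-3}N^{-1/2}$, Lemma~\ref{lem:real} proves (ii).
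\end{proof}

One drifting rotation, with angle near $\pi$, already gives a polynomial gap.

\begin{proposition}[A gap in dimension three]\label{prop:three}
For $0<\eta\le1/10$ and $N\ge N_0(\eta)$, there are a schedule with $\rho_n\le(2+C\eta)/(n+1)$ for all $n$ and a nonexpansive map of $\R^3$ such that $\norm{x_0-x^*}\le1$ and $\norm{x_N-Tx_N}\ge c\,\eta N^{-2/3}$.
\end{proposition}

\begin{proof}
Let $\tau=N^{2/3}$. Put $w_k=1+\eta\tau^{-1}(-1)^k\cos(\tau\ln k)$ for $n_0<k\le N$, and $w_k=1$ otherwise. By \eqref{eq:chirp}, $A_n\rho_n\le2+C\eta N\tau^{-3/2}=2+C\eta$.

Define one orbit $z_n$ as in Step 2, with $\tau$ in place of $\tau_j$, with $K=1$, and with multiplier $-\gamma e^{\ii\omega_n}$. By \eqref{eq:max}, $A_{n_0}z_{n_0}=O(1)$. So for $n>n_0$,
\[
A_n|z_n|=\Bigl|\sum_{n_0<k\le n}\gamma^{n-k}\Bigl((-1)^kk^{-\ii\tau}+\frac\eta{2\tau}+\frac\eta{2\tau}k^{-2\ii\tau}\Bigr)\Bigr|+O(1).
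\]
By Lemma~\ref{lem:classical}(a), the first and third terms contribute $O(1+N/\tau^2)=O(1)$. Hence $|z_n|=\eta b_n/\tau+O(1/N)$.

The second entry of the minimum in \eqref{eq:drift} shows that the slack is at least $-Cr^2/N$. Multiply this orbit by a small constant and add the real orbit of \eqref{eq:slow}. Lemma~\ref{lem:real} then applies in $\C\oplus\R$, and the final residual is at least $c|z_N|\ge c\eta/\tau$.
\end{proof}

\section{The cube root is attained: coded pulses and a recording coordinate}\label{sec:tape}

\begin{theorem}[Sharpness of the cube-root law]\label{thm:tape}
For every sufficiently large $N$ there is a schedule with densities in $(0,1]$ such that
\[
\rho_N\le CN^{-1/4}\qquad\text{and}\qquad R_N\ge c\,N^{-1/12}(\ln N)^{-1/2}.
\]
Consequently no inequality $R_N\le C\rho_N^{a}(\ln N)^{b}$ with $a>1/3$ holds for this class.
\end{theorem}

Throughout the section,
\[
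q=\lfloor N^{1/6}\rfloor,\qquad t_n=n/q^3,\qquad B=t_N\in[q^3,2q^3].
\]
For functions of two times $(t,t')$ we write $\partial=\partial_t+\partial_{t'}$ and $d=\min\{1,|t-t'|\}$.

The resonant part of the orbit is a pulse moving along a line, and the anchor is a code written on that line. A new pulse is launched about every $q$ time units. As pulses fade in and out, they create expansion between times at which two of them occupy the same position. Irregular launch times make these coincidences rare at every lag, and a recording coordinate supplies slack when they occur.

\subsection{The signal and its record}

Fix smooth nonnegative functions $\phi,f,F$ on $\R$ with the following properties:
\begin{itemize}[leftmargin=1.5em]
\item $\phi$ is supported in $(-\frac12,\frac12)$, and $\norm{\phi}_{L^2}=1$;
\item $f$ is supported in $(-1,1)$, equals $1$ on $[-\frac14,\frac14]$, and $\sum_{i\in\Z}f(x-i)^2\equiv1$;
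\item $F$ is supported in $(-2,2)$, is positive on $[-1,1]$, and $\sum_{i\in\Z}F(x-i)^2\equiv1$.
\end{itemize}
Write $\phi_t=\phi(\cdot-t)$, $f_i(t)=f(t/q-i)$ and $F_i(t)=F(t/q-i)$. The function $\kappa(t)=\inner{\phi_t,\phi_0}$ takes values in $[0,1]$, vanishes for $|t|\ge1$, and has $\kappa(0)=1$.

For $i\in\Z$ we will choose signs $\sigma_i$ and integer launch times $\lambda_i\in qi+\{1,\dots,\lfloor q/2\rfloor\}$. Distinct launch times are more than $q/2$ apart. Hence
\[
W(t)=\sum_i\sigma_if_i(t)\,\phi_{t-\lambda_i},\qquad Z(t)=\sum_iF_i(t)\,\phi_{t-\lambda_i}
\]
are unit vectors in $L^2(\R)$. The \emph{record} $V(t)\in L^2([0,q^2];L^2(\R))$ is
\[
V(t)(r)=q^{-1}(1-r/q^2)^{1/2}Z(t-r),\qquad\text{so that}\quad\norm{V(t)}^2=\tfrac12 .
\]
All three curves are $C$-Lipschitz. Their Gram kernels are denoted
\[
G(t,t')=\inner{W(t),W(t')},\qquad Q(t,t')=\inner{Z(t),Z(t')},\qquad H(t,t')=\inner{V(t),V(t')} .
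\]

Take signs $(\chi_j)_{|j|\le2q}$ from Lemma~\ref{lem:classical}(d), and put $\mu=(4q+1)^{-1/2}$. Define the unit vector $u=\mu\sum_j\chi_j\phi_j$. Then $\inner{W(t),u}=\mu s(t)$, where
\[
s(t)=\sum_i\sigma_if_i(t)\chi(t-\lambda_i),\qquad\chi(t)=\sum_{|j|\le2q}\chi_j\kappa(t-j).
\]
The function $s$ is $C$-Lipschitz and $|s|\le4$. Moreover $|s(t)|=1$ at every integer $t$ within $q/4$ of $q\Z$. Therefore
\begin{equation}\label{eq:power}
\int_{3B/4}^Bs(t)^2\,dt\ge cB .
\end{equation}

\begin{lemma}[Flat spectrum and compensation]\label{lem:tape}
For large $N$, the signs and launch times can be chosen so that
\begin{align}
\Bigl|\sum_{k\in I}s(t_k)\zeta^k\Bigr|&\le CNq^{-3/2}\sqrt{\ln N}&&(I\subset[1,N]\text{ an interval},\ |\zeta|=1),\label{eq:flat}\\
q^{-1}|\partial G|-C_1\,\partial H&\le C\,d\,q^{-3}\ln N&&(t,t'\in[0,B+1]),\label{eq:comp}
\end{align}
where $C_1$ is an absolute constant.
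\end{lemma}

\begin{proof}
\emph{Launch times.} Choose them independently and uniformly. Fix an integer $1\le p\le3q^3$ and a set $I\subset[-2q,3q^2]$ of $2q$ consecutive integers. Let $X$ count the $i\in I$ for which $\lambda_i-p$ is a launch time.

Given $(\lambda_j)_{j<i}$, at most one of the possible values of $\lambda_i$ is counted, because launch times are more than $q/2$ apart. The conditional probability that $i$ is counted is thus at most $3/q$. So $\mathbb E\,2^X\le(1+3/q)^{2q}\le e^6$. There are $O(q^5)$ pairs $(p,I)$. By Markov's inequality we can fix the launch times so that
\begin{equation}\label{eq:rare}
X\le8\log_2q\qquad\text{for all }(p,I).
\end{equation}

\emph{Proof of \eqref{eq:flat}.} Consider $\sum_{k\in I}\chi(t_k-\lambda_i)\zeta^k$. The bumps of $\chi$ that lie wholly in the range of summation have indices $j$ in an interval $I'$. They contribute
\[
\Bigl(\sum_{j\in I'}\chi_j\zeta^{q^3(j+\lambda_i)}\Bigr)\Bigl(\sum_{k\in\Z}\kappa(t_k)\zeta^k\Bigr)=O(q^{1/2}\cdot q^3).
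\]
At most four bumps are cut, and they contribute $O(q^3)$. By Abel summation, the bound $O(q^{7/2})$ persists after inserting the factor $f_i(t_k)$.

Only $O(q^2)$ indices $i$ occur. Choose the $\sigma_i$ independently and uniformly. By Hoeffding's inequality, for fixed $I$ and $\zeta$, the sum in \eqref{eq:flat} is $O(q^{9/2}\sqrt{\ln N})$ with probability at least $1-N^{-5}$. Take a union bound over all $I$ and over $N^2$ equally spaced points $\zeta$. The sums are $4N^2$-Lipschitz in $\zeta$, so the bound extends to the circle. Finally $q^{9/2}\le Nq^{-3/2}$.

\emph{Proof of \eqref{eq:comp}.} We have
\[
G(t,t')=\sum_{i,j}\sigma_i\sigma_jf_i(t)f_j(t')\,\kappa(t-t'-\lambda_i+\lambda_j).
\]
The same formula holds for $Q$, with $F$ in place of $f$ and without signs. The operator $\partial$ annihilates the factors $\kappa$.

Suppose $|t-t'|<1$. Only the terms $i=j$ survive, so
\[
G=\kappa(t-t')\Bigl(1-\tfrac12\sum_i(f_i(t)-f_i(t'))^2\Bigr)
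\qquad\text{and}\qquad|\partial G|\le Cd^2q^{-3}.
\]
The same bound holds for $\partial Q$. It then holds for $\partial H$, because
\[
H(t,t')=q^{-2}\int_0^{q^2}(1-r/q^2)\,Q(t-r,t'-r)\,dr .
\]

By symmetry it remains to treat $t-t'\ge1$. Since $F$ is bounded below on the support of $f$, termwise comparison gives $|\partial G|\le C_1Q/q$ for an absolute $C_1$. Integration by parts gives
\[
\partial H=q^{-2}Q(t,t')-q^{-4}\int_0^{q^2}Q(t-r,t'-r)\,dr .
\]
Each pair $(i,j)$ contributes at most $4q$ to this integral. It contributes only if $t/q-q-2<i<t/q+2$ and $\lambda_i-\lambda_j$ is within distance less than $1$ of $t-t'$. The latter allows at most two values of $\lambda_i-\lambda_j$, both positive. By \eqref{eq:rare} the integral is $O(q\ln q)$. Hence $q^{-1}|\partial G|-C_1\partial H\le Cq^{-3}\ln q$.
\end{proof}

\subsection{The schedule and the hard map}

\begin{proof}[Proof of Theorem~\ref{thm:tape}]
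Let $L=\lfloor q^{3/2}\rfloor$, $\bar\theta=1/(4N)$ and $\beta=\nu/\sqrt{\ln N}$. The absolute constant $\nu\le1/32$ is chosen last, and the constants in Steps 1--4 do not depend on it. Define
\[
\theta_n=\frac1{n+2}\quad(n<L),\qquad
\theta_{n-1}=\bar\theta+\delta_n,\quad\delta_n=\frac{(-1)^n\beta s(t_n)}N\quad(L<n\le N).
\]
In the second range $\theta_{n-1}\in[\frac1{8N},\frac3{8N}]$, so all densities lie in $(0,1]$.

\emph{Step 1: rotations.} We have $w_k=1$ for $k\le L$ and $w_k=\bar\theta A_k+\delta_kA_k$ for $L<k\le N$. On the latter range $A_k$ increases and lies in $[L+1,2L+2]$. Consider the three resulting parts of $A_N(1-\zeta)p_N(\zeta)$ on the unit circle. The first has modulus at most $2$. The second has monotone weights, so it has modulus at most $2\bar\theta A_N\le1$. By \eqref{eq:flat} and Abel summation, the third is $O(L\beta q^{-3/2}\sqrt{\ln N})=O(1)$. Thus $\rho_N\le C/L\le CN^{-1/4}$.

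\emph{Step 2: two linear sources of slack.} The first is the orbit with multiplier $1-1/(2L)$. It has $p_m\ge1/2$ for $m\le L$. For $n\ge N/2-1$ it has $p_n\le(1-\frac1{2L})^{n-L}+L/N\le1/4$. So
\begin{equation}\label{eq:res1}
\text{its slack is at least } c/L\qquad(m\le L,\ n\ge N/2-1).
\end{equation}

The second lives in the complex space $L^2([1/L,2/L])$ with normalized measure. At the point $\varphi$ it is the orbit with multiplier $\zeta=(1-1/N)e^{\ii\varphi}$. Put $\xi=(1-\bar\theta)\zeta$ and $p_*=\bar\theta/(1-\xi)=O(L/N)$. For $n\ge L$,
\[
p_n=p_*+\xi^{n-L}(p_L-p_*)+\frac\beta N\sum_{L<k\le n}(-1)^ks(t_k)\,\xi^{n-k}(1-\zeta p_{k-1}).
\]
Apart from the factor $(-1)^k$, the summand is bounded and has increments $O(1/L)$. Pairing consecutive terms shows that the last part is $O(\beta/L)$, which is $o(1/L)$. Also
\[
|p_L|=\frac{|1-\zeta^{L+1}|}{(L+1)|1-\zeta|}\ge c,\qquad|\xi^{n-L}-\xi^{m-L}|\ge c\,|\sin((n-m)\varphi)|
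\]
by \eqref{eq:max}. The mean of $\sin^2((n-m)\varphi)$ over $\varphi$ is at least $c\min\{1,(n-m)^2/L^2\}$. So $\norm{p_n-p_m}^2$ obeys a lower bound of the same form. Since $L^2\le q^3$,
\begin{equation}\label{eq:res2}
\text{this orbit has slack at least } \frac cN\min\{1,t_n-t_m\}\qquad(L\le m<n\le N).
\end{equation}

\emph{Step 3: the resonant orbit.} Let $\psi(t)=\psi_0(t/B)$. Here $\psi_0$ is a fixed smooth nondecreasing function, equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[\frac34,\infty)$. Define an amplitude by
\begin{equation}\label{eq:amp}
B\dot a=\beta\mu\psi s^2-a/4,\qquad a(0)=0 .
\end{equation}
On $[0,B+1]$, using \eqref{eq:power} for the last bound,
\begin{equation}\label{eq:ampbounds}
0\le a\le16\beta\psi/\sqrt q,\qquad|\dot a|+|\ddot a|\le C\beta/B,\qquad a(B)\ge c\beta/\sqrt q .
\end{equation}
With $C_2=16\sqrt{C_1}$, set
\[
Y_n=\bigl((-1)^na(t_n)W(t_n),\ C_2\beta\psi(t_n)V(t_n)\bigr).
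\]
Then $\norm{Y_n}\le C\beta$, and $Y_n=0$ for $n\le N/2$. Define a trial orbit by
\[
x_0=(u,0),\qquad y_n=Y_{n+1},\qquad x_n=\theta_{n-1}x_0+(1-\theta_{n-1})Y_n\quad(n\ge1).
\]

\emph{Step 4: its slack.} First let $L<m<n\le N$. Put $t=t_n$, $t'=t_m$ and $\epsilon=(-1)^{n-m}$, so that $d\ge q^{-3}$. Then $\norm{Y_n-Y_m}^2=D(t,t')$, where
\[
D(t,t')=a(t)^2+a(t')^2-2\epsilon\,a(t)a(t')G
+C_2^2\beta^2\Bigl(\frac{\psi(t)^2+\psi(t')^2}2-2\psi(t)\psi(t')H\Bigr).
\]
Expanding $\norm{x_n-x_m}^2$ around $Y_n-Y_m$ and dropping a square,
\[
\norm{x_n-x_m}^2\ge(1-2\bar\theta-\delta_n-\delta_m)D+(\delta_n-\delta_m)\bigl(2\inner{Y_n-Y_m,x_0}-\norm{Y_n}^2+\norm{Y_m}^2\bigr).
\]
Every function involved is bounded and Lipschitz in $t'$. Comparison with $t'=t$, at fixed $\epsilon$, gives
\begin{gather*}
D=2(1-\epsilon)a(t)^2+O(\beta^2d),\qquad\norm{Y_n}^2-\norm{Y_m}^2=O(\beta^2d),\\
2(\delta_n-\delta_m)\inner{Y_n-Y_m,x_0}=\frac{4(1-\epsilon)}N\,\beta\mu\,a(t)s(t)^2+O(\beta^2d/N).
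\end{gather*}
Also $(\delta_n+\delta_m)D=O(\beta^2d/N)$. Indeed, $D=O(\beta^2d)$ if $\epsilon=1$, and $\delta_n+\delta_m=O(\beta d/N)$ if $\epsilon=-1$. Using \eqref{eq:amp}, $\psi\le1$ and $B/N=q^{-3}$, we obtain
\begin{equation}\label{eq:before}
\norm{x_n-x_m}^2\ge D(t,t')+4(1-\epsilon)q^{-3}a(t)\dot a(t)-C\beta^2d/N .
\end{equation}

Next we bound $\norm{y_n-y_m}^2=D(t+q^{-3},t'+q^{-3})$ by estimating $\partial D$ on $[0,B+1]^2$. Consider the terms in which the derivative falls on $a$ or $\psi$. Their sum is $O(\beta^2/B)$ and is $O(\beta^2/B)$-Lipschitz in $t'$. At $t'=t$, where $G=1$ and $H=\frac12$, it equals $4(1-\epsilon)a(t)\dot a(t)$. By \eqref{eq:ampbounds} and \eqref{eq:comp}, the remaining terms are at most
\[
512\,\beta^2\psi(t)\psi(t')\bigl(q^{-1}|\partial G|-C_1\partial H\bigr)\le C\beta^2d\,q^{-3}\ln N .
\]
Hence $\partial D\le4(1-\epsilon)a(t)\dot a(t)+C\beta^2d\,q^{-3}\ln N$.

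Integrate this over one step of length $q^{-3}$. During the step $d$ is constant, and $a\dot a$ changes by $O(\beta^2q^{-6})=O(\beta^2d\,q^{-3})$. Since $q^6\ge N/2$, comparison with \eqref{eq:before} gives
\begin{equation}\label{eq:def2}
\norm{x_n-x_m}^2-\norm{y_n-y_m}^2\ge-\frac{C\beta^2d\ln N}N=-\frac{C\nu^2d}N\qquad(L<m<n\le N).
\end{equation}

Now let $m\le L$. Then $y_m=0$ and $x_m$ is a multiple of $x_0$. If $n<N/2-1$, then $y_n=0$ and the slack is nonnegative. Otherwise, projecting orthogonally to $x_0$,
\[
\norm{x_n-x_m}^2\ge(1-\theta_{n-1})^2\bigl(\norm{Y_n}^2-\inner{Y_n,x_0}^2\bigr).
\]
Here $\inner{Y_n,x_0}=O(1/q)$ and $\norm{Y_{n+1}}^2-\norm{Y_n}^2=O(1/N)$. So the slack is at least $-Cq^{-2}$, and $q^{-2}=o(1/L)$.

\emph{Step 5: assembly.} Take the orthogonal sum of the three orbits. For $m\le L$ and large $N$, its slack is nonnegative by \eqref{eq:res1}. For $m>L$ it is nonnegative by \eqref{eq:res2} and \eqref{eq:def2}, once $\nu$ is small enough. All vectors have norm $O(1)$.

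The first components of $Y_N$ and $Y_{N+1}$ carry opposite signs, and $G(t_N,t_{N+1})\ge0$. Therefore
\[
\norm{x_N-y_N}\ge\norm{Y_N-Y_{N+1}}-C/N\ge a(B)-C/N\ge c\,(q\ln N)^{-1/2}.
\]
Lemma~\ref{lem:real} completes the proof.
\end{proof}

\section{Discussion and future research}\label{sec:open}

\textbf{(i) What is sharp.} For densities in $[0,3/2]$ and $n\ge2$ we have shown
\[
\rho_n\le R_n\le C\min\bigl\{\sqrt n\,\rho_n,\ \rho_n^{1/3}\ln n\bigr\},
\]
and neither exponent can be improved. We have not determined the correct powers of the logarithm. The schedule of Theorem~\ref{thm:weier} serves all horizons, while those of Proposition~\ref{prop:three} and Theorem~\ref{thm:tape} depend on $N$. The hard maps depend on $N$ in all three results.

\textbf{(ii) Intermediate rates.} The two bounds are attained near $\rho_N=N^{-1}$ and $\rho_N=N^{-1/4}$, respectively. We do not know the largest possible $R_N$ when $\rho_N=N^{-a}$ with $1/4<a<1$.

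\textbf{(iii) Dimension.} For schedules with $\rho_n=O(1/n)$, dimension three allows a residual of order $N^{-2/3}$, and dimension $O(\ln N)$ allows $N^{-1/2+o(1)}$. We do not know the exact exponent in each fixed dimension, or whether a polynomial gap occurs in the plane.

\textbf{(iv) Unbounded densities.} The proof of Theorem~\ref{thm:cube} uses the density bound in Steps 1 and 2. It leaves open whether a comparable inequality holds for schedules that place their anchor mass on very sparse sets of steps.

\end{document}
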